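# A short proof that the primal network simplex algorithm can be made polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlin proved that a primal network simplex algorithm solves the minimum cost flow problem in $O(\min(nm\log nC,\ nm^2\log n))$ pivots and $O(\min(n^2m\log nC,\ n^2m^2\log n))$ time. The network has $n$ nodes and $m$ arcs, and $C$ bounds the absolute values of the costs when they are integers ($C=\infty$ otherwise). We give a short proof of this theorem using a different pivot rule. The main step shows that, for any fixed node potentials, at most $m$ primal pivots remove all cycles made of arcs of negative reduced cost. From any feasible basis, the resulting algorithm reaches an optimal basis or detects unboundedness within $\min(m+nm\ln nC,\ nm^2)$ pivots and $O(\min(n^2m\log nC,\ n^2m^2))$ arithmetic operations. No non-degeneracy assumption is needed, and ties for the leaving arc may be broken arbitrarily.

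*Keywords:* Minimum cost flows; Network simplex; Strongly polynomial time; Minimum mean cycles; Degeneracy

## 1. Introduction

The minimum cost flow problem is a central model of network optimization, and the primal network simplex algorithm is a standard way to solve it [1]. Its worst-case behavior depends on the pivot rule. Zadeh [2] gave exponential examples for natural rules, and Tarjan [3] found a subexponential rule. The first polynomial rule is the scaling premultiplier algorithm of Orlin [4]. It has $O(\min(\log nC,\ m\log n))$ scaling phases, each taking $O(nm)$ pivots and $O(n^2m)$ time. In this paper we obtain these bounds from a rule that is easier to state and to analyze. The analysis also replaces $m\log n$ by $m$. We know of no earlier $O(nm^2)$ bound for a primal rule.

Several earlier results are closely related, and we borrow from them. Our outer loop is the cancel-and-tighten method of Goldberg and Tarjan [5]. That method fixes node potentials, cancels all cycles whose arcs have negative reduced cost, and then improves the potentials. Lemma 3 is their argument, and discarding nodes that have no useful outgoing arc is their device. Tarjan [3] and Goldfarb and Hao [6] carried cycle canceling over to simplex pivots, but their polynomial bounds for general networks allow pivots that increase the cost. The strongly polynomial count in Lemma 5 adapts the analysis of minimum mean cycle canceling by Radzik and Goldberg [7], which builds on the arc fixing idea of Tardos [8]. From [4] we take the idea of pivoting at a node toward which tree paths have non-positive reduced cost. We also follow [4] in fixing arcs by summing the changes in the potentials (Lemma 4).

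Orlin maintains potentials under which every tree arc directed toward a moving root has non-positive reduced cost. He must therefore adjust the potentials between pivots, and much of his proof is spent controlling these adjustments. We impose no condition linking the potentials to the tree. We hold them fixed, keep a shrinking set of nodes, and always work at the node of this set whose tree distance from node 1 is least. The new ingredient is Lemma 2, which shows that no arc then enters twice. Premultipliers, eligible and awake nodes, flow decomposition and perturbation all become unnecessary.

Besides the usual simplex optimality criterion, the proof uses only two textbook subroutines, Karp's algorithm and the Bellman–Ford algorithm. They serve to compute potentials and to test for termination. Running times count arithmetic operations and comparisons. We do not consider dynamic trees, with which Tarjan [9] speeds up Orlin's algorithm.

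### 1.1. Notations and definitions

Let $G=(N,A)$ be a weakly connected directed network without loops, with $n\ge 2$ nodes and $m$ arcs. Parallel arcs are allowed, and a symbol such as $(i,j)$ always denotes one particular arc. The problem is

$$\text{minimize } \sum_{(i,j)\in A}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_{(i,j)\in A}x_{ij}-\sum_{(j,i)\in A}x_{ji}=b(i)\ \ (i\in N),\qquad l_{ij}\le x_{ij}\le u_{ij}.$$

The data are real, except that $u_{ij}=\infty$ is allowed. If the costs are integers, let $C=\max(1,\max|c_{ij}|)$. Otherwise let $C=\infty$.

Given a flow $x$, each $(i,j)\in A$ has two directed copies, each called the *reversal* of the other. The *forward copy* $(i,j)$ has cost $c_{ij}$ and residual capacity $u_{ij}-x_{ij}$. The *backward copy* $(j,i)$ has cost $-c_{ij}$ and residual capacity $x_{ij}-l_{ij}$. Unless we refer to $A$, an *arc* is one of these $2m$ copies. Paths and cycles are directed and simple, and a path may be empty. For a path or cycle $W$, we write $c(W)$ for its cost and $|W|$ for its number of arcs.

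For node potentials $\pi$, the *reduced cost* of $(i,j)$ is $c^\pi_{ij}=c_{ij}-\pi_i+\pi_j$. Every cycle $W$ satisfies $c^\pi(W)=c(W)$. An arc and its reversal have opposite reduced costs, so at most $m$ arcs have negative reduced cost.

### 1.2. Overview of the paper

Section 2 recalls the network simplex algorithm. Section 3 presents the pivot rule for fixed potentials. Section 4 chooses the potentials and proves the main theorem. Section 5 states the consequences for the network polytope.

## 2. The network simplex algorithm

A *basis* $B=(T,L,U)$ is a partition of $A$ in which $T$ is a spanning tree and the members of $U$ have finite capacity. Its flow is at the lower bound on $L$ and at the upper bound on $U$, and is determined on $T$ by the balance equations. The basis is *feasible* if this flow respects all bounds.

We assume that a feasible basis is given. The standard way to obtain one, also used in [4], is to add $2(n-1)$ uncapacitated artificial arcs of cost $1+n\max|c_{ij}|$ between node 1 and the other nodes. This affects none of the asymptotic bounds.

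Both copies of a member of $T$ are called *tree arcs*. We write $P(v,w)$ for the unique path of tree arcs from $v$ to $w$.

**Definition 1.** The graph $G(B)$ consists of all tree arcs, the forward copies of the members of $L$, and the backward copies of the members of $U$.

Thus $G(B)$ is strongly connected. It may contain arcs of residual capacity zero. Using it in place of the residual network is what lets us ignore degeneracy.

Let $(k,l)$ be a non-tree arc of $G(B)$. Its *basic cycle* $W$ is $(k,l)$ followed by $P(l,k)$. A *pivot* with *entering arc* $(k,l)$ sends $\delta\ge0$ units of flow around $W$, where $\delta$ is the least residual capacity on $W$. Any arc $(p,q)$ of $W$ attaining $\delta$ may be chosen as the *leaving arc*. The member of $A$ underlying $(k,l)$ joins $T$. Then the member underlying $(p,q)$ moves from $T$ to $U$ if $(p,q)$ is its forward copy, and to $L$ otherwise. The new basis $B'$ is feasible, and

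$$G(B')=G(B)+(l,k)-(p,q). \tag{1}$$

This includes the case $(p,q)=(k,l)$, in which the tree does not change.

The pivot is *primal* if $c(W)<0$. This is the usual simplex condition on the entering variable, and such a pivot never increases the cost of the flow. If $\delta=\infty$ in a primal pivot, the problem is unbounded, and all our procedures stop at once.

**Optimality conditions** (see [1]). *A feasible basis with no basic cycle of negative cost is optimal. In particular, $B$ is optimal if $G(B)$ has no cycle of negative cost.*

## 3. The sweep algorithm

Throughout this section, $\pi$ is an arbitrary fixed vector of potentials.

**Definition 2.** An arc $(i,j)$ is *admissible* if $c^\pi_{ij}<0$. For the current tree, let $d(v,w)=c^\pi(P(v,w))$. The *height* of node $v$ is $h(v)=d(1,v)$.

Every tree arc $(i,j)$ satisfies $c^\pi_{ij}=h(j)-h(i)$, and so $d(v,w)=h(w)-h(v)$. Heights change with the tree, whereas admissibility does not.

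```
procedure sweep(π);
begin
  S := N;
  while S ≠ ∅ do
  begin
    select a node k ∈ S of least height in the current tree;
    if G(B) has an admissible arc (k,l) with l ∈ S
      then pivot with any such arc as the entering arc
      else delete k from S;
  end;
end;
```

By its choice, the selected node $k$ satisfies

$$d(v,k)\le 0\le d(k,v)\qquad\text{for all } v\in S. \tag{2}$$

**Lemma 1.** *Every pivot of the sweep is a primal pivot, and no admissible arc is ever added to $G(B)$.*

**Proof.** By (2), the chosen arc satisfies $c^\pi_{kl}+d(l,k)<0$. This sum would be zero for a tree arc. Hence $(k,l)$ is a non-tree arc, and the sum is the cost of its basic cycle. By (1), the only arc added to $G(B)$ is $(l,k)$, which has positive reduced cost. □

**Lemma 2.** *No arc enters twice during a sweep.*

**Proof.** Suppose that $(i,j)$ enters. If $j$ is deleted from $S$, it never returns. If $(i,j)$ is dropped from $G(B)$, it never returns either, by Lemma 1. After either event, $(i,j)$ cannot enter. Since a tree arc cannot enter, it suffices to show that the following holds from the entry of $(i,j)$ until one of these events occurs.

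> (∗) The arc $(i,j)$ is a tree arc, and $d(v,j)<0$ for every $v\in S$ such that $P(v,j)$ ends with $(i,j)$.

Consider first the pivot at which $(i,j)$ enters, so that $i$ is the selected node. If $(i,j)$ is also the leaving arc, it is dropped from $G(B)$. Otherwise it becomes a tree arc. A new tree path from $v\in S$ that ends with $(i,j)$ consists of the old tree path from $v$ to $i$ and the admissible arc $(i,j)$. Its reduced cost is negative by (2), so (∗) holds.

Now suppose that (∗) holds and $j\in S$ at the start of an iteration, and let $k$ be the selected node. Below, $P$ and $d$ refer to the tree at this moment. Since $d(k,j)\ge0$ by (2), it follows from (∗) that

$$P(k,j)\text{ does not end with }(i,j). \tag{3}$$

Deleting $k$ from $S$ preserves (∗), so suppose that an arc $(k,l)$ enters. The arc $(j,i)$ is not on $P(l,k)$, for otherwise $P(j,k)$ would begin with $(j,i)$, contrary to (3). So $(j,i)$ is not the leaving arc. If $(i,j)$ is the leaving arc, it is dropped from $G(B)$ and we are done.

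Otherwise $(i,j)$ remains a tree arc. Let $Q$ be a path of the new tree that starts at some $v\in S$ and ends with $(i,j)$. There are three cases.

1. $Q$ uses neither $(k,l)$ nor $(l,k)$. Then $Q=P(v,j)$, and $c^\pi(Q)<0$ by (∗).
2. $Q$ uses $(l,k)$. Then the rest of $Q$ is $P(k,j)$ and ends with $(i,j)$. This contradicts (3).
3. $Q$ uses $(k,l)$. Then the rest of $Q$ is $P(l,j)$ and ends with $(i,j)$, and
$$c^\pi(Q)=d(v,k)+c^\pi_{kl}+d(l,j).$$
The first term is non-positive by (2), and the second is negative. The third is negative by (∗), because $l\in S$.

Hence (∗) holds for the new tree. □

**Theorem 1.** *For any feasible basis and any potentials, the sweep performs at most $m$ pivots and takes $O(nm)$ time. Unless it detects unboundedness, it ends with a basis $B$ such that every cycle of $G(B)$ has an arc of non-negative reduced cost.*

**Proof.** There are at most $m$ admissible arcs. By Lemma 2 there are at most $m$ pivots, and so at most $m+n=O(m)$ iterations.

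Let $W$ be a cycle of the final graph $G(B)$. Let $k$ be the first node of $W$ to be deleted from $S$, and let $(k,l)$ be the arc of $W$ out of $k$. Then $l$ was in $S$ when $k$ was deleted. If $(k,l)$ were admissible, then by Lemma 1 it was in $G(B)$ at that time, and $k$ would not have been deleted. Hence $c^\pi_{kl}\ge0$.

In each iteration, computing the heights from scratch, selecting $k$ and pivoting take $O(n)$ time. To find entering arcs, give each node a list of its outgoing admissible arcs in the initial $G(B)$. Scan the list of $k$ from the front, discarding any arc that is no longer in $G(B)$ or whose head is no longer in $S$. By Lemma 1 and because $S$ only shrinks, no candidate is ever missing from the lists. Each inspection leads to a discard or a pivot, so scanning takes $O(m)$ time in all. □

## 4. The scaling sweep algorithm

It remains to choose the potentials. We use two standard facts about a strongly connected graph with $n$ nodes, $O(m)$ arcs and real arc lengths.

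- The least mean length of a cycle can be computed in $O(nm)$ time (Karp [10]).
- Suppose that no cycle has negative length, and let $s_v$ be the least length of a possibly empty path starting at $v$. Then the vector $s$ can be computed in $O(nm)$ time, and $s_i\le \text{length}(i,j)+s_j$ for every arc $(i,j)$ (Bellman–Ford; see [1]).

```
algorithm scaling-sweep;
begin
  let B be a feasible basis;  π := 0;
  while G(B) has a cycle of negative cost do
  begin
    ε := −min( c(W)/|W| : W is a cycle of G(B) );
    for each node v do
      s_v := min( c^π(P) + ε|P| : P is a path of G(B) starting at v );
    π := π + s;
    sweep(π);
  end;
end;
```

We call a pass through the loop a *round*. Let $G_t$ be the graph $G(B)$ at the start of round $t$. Let $\varepsilon_t>0$ be the value of $\varepsilon$ in that round, and let $W_t$ be a cycle of $G_t$ with $c(W_t)=-|W_t|\varepsilon_t$. Let $c^t$ denote the reduced costs used by the sweep of round $t$.

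By the choice of $\varepsilon$, no cycle of $G(B)$ is negative under the lengths $c^\pi_{ij}+\varepsilon$. Hence $s_i\le c^\pi_{ij}+\varepsilon+s_j$ on all its arcs, that is,

$$c^t_a\ge-\varepsilon_t\qquad\text{for every arc } a \text{ of } G_t. \tag{4}$$

**Lemma 3.** *In every round $t\ge2$, we have $\varepsilon_t\le(1-1/|W_t|)\,\varepsilon_{t-1}$.*

**Proof.** By (4) and Lemma 1, every arc $a$ of $G_t$ has $c^{t-1}_a\ge-\varepsilon_{t-1}$. By Theorem 1, some arc $a$ of $W_t$ has $c^{t-1}_a\ge0$. Hence $|W_t|\varepsilon_t=-c^{t-1}(W_t)\le(|W_t|-1)\varepsilon_{t-1}$. □

Lemma 3 suffices for the bound involving $C$. The next lemma is needed only for the strongly polynomial bound.

**Lemma 4.** *If the algorithm reaches round $K$ and $t\le K$, then $c^K_a\ge-n\varepsilon_t$ for every arc $a$ of $G_t$.*

**Proof.** In a round $r\ge2$, the vector $s$ is computed from the lengths $c^{r-1}_a+\varepsilon_r$ on $G_r$. By (4) and Lemma 1, these lengths are at least $-(\varepsilon_{r-1}-\varepsilon_r)$, which is negative by Lemma 3. Therefore

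$$-(n-1)(\varepsilon_{r-1}-\varepsilon_r)\le s_v\le0\qquad\text{for all } v.$$

So round $r$ lowers the reduced cost of any arc, whether in $G_r$ or not, by at most $(n-1)(\varepsilon_{r-1}-\varepsilon_r)$. Over $r=t+1,\dots,K$, these amounts sum to at most $(n-1)\varepsilon_t$. Now apply (4). □

**Lemma 5.** *The number of rounds is at most $\min(1+n\ln nC,\ nm)$.*

**Proof.** Suppose that the algorithm reaches round $K$. If the costs are integers, then $\varepsilon_1\le C$, and $\varepsilon_K\ge1/n$ because $c(W_K)\le-1$. Lemma 3 gives

$$1/n\le C(1-1/n)^{K-1}\le Ce^{-(K-1)/n},$$

so $K\le1+n\ln nC$.

For arbitrary costs, let $\gamma_1=1/\varepsilon_1$, and let $\gamma_t=1/\varepsilon_t-1/\varepsilon_{t-1}$ for $2\le t\le K$. Then $\gamma_t\ge1/(|W_t|\varepsilon_t)>0$. This is clear for $t=1$, and is a restatement of Lemma 3 for $t\ge2$. Let $y_a=\max(0,-c^K_a)$ for each arc $a$. Since $|W_t|\varepsilon_t=-c^K(W_t)\le\sum_{a\in W_t}y_a$, we obtain

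$$K\ \le\ \sum_{t=1}^K\gamma_t\sum_{a\in W_t}y_a\ =\ \sum_a\ y_a\sum_{t\le K:\ a\in W_t}\gamma_t .$$

Consider an arc $a$ on one of these cycles, and let $\tau\le K$ be the last index with $a\in W_\tau$. Its inner sum is at most $\gamma_1+\dots+\gamma_\tau=1/\varepsilon_\tau$, and $y_a\le n\varepsilon_\tau$ by Lemma 4. So each arc contributes at most $n$. At most $m$ arcs have $y_a>0$, and therefore $K\le nm$. □

The main result follows.

**Theorem 2.** *Started from any feasible basis, and with all ties broken arbitrarily, the scaling sweep algorithm performs only primal pivots and either finds an optimal basis or detects unboundedness. It makes at most $\min(m+nm\ln nC,\ nm^2)$ pivots and runs in $O(\min(n^2m\log nC,\ n^2m^2))$ time.*

**Proof.** The pivots are primal by Lemma 1, and Lemma 5 bounds the number of rounds. Unless unboundedness is detected, the final graph $G(B)$ has no negative cycle, so $B$ is optimal. By the two facts above, the loop test and the computation of $\varepsilon$ and $s$ take $O(nm)$ time. By Theorem 1, each sweep makes at most $m$ pivots and takes $O(nm)$ time. □

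To put this in the form of [4, Theorem 2], call each block of $n$ consecutive rounds a scaling phase. A complete phase divides $\varepsilon$ by at least $e$. There are $O(\min(\log nC,\ m))$ phases, each with at most $nm$ pivots and $O(n^2m)$ running time.

With integer costs, the potentials also have polynomial length. They are multiples of $1/n!$, as every $\varepsilon_t$ is. They change by at most $nC$ in the first round and, by the proof of Lemma 4, by at most $nC$ in all later rounds together.

## 5. Diameter of the network polytope

The diameter bound of [4] follows from Theorem 2 by the choice of costs used in [4] and [6].

**Theorem 3.** *Suppose that the feasible flows form a non-empty bounded polytope. For any costs, every vertex is joined to an optimal vertex by a path of at most $nm^2$ edges along which the cost strictly decreases. The diameter of the polytope is at most $m+nm\ln n$.*

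**Proof.** Every vertex is the flow of a feasible basis. A primal pivot either leaves the flow unchanged or moves it along an edge to a cheaper vertex. So Theorem 2 gives the first claim.

Given a target vertex $x^*$, assign cost $1$ to the members of $A$ at their lower bound in $x^*$, cost $-1$ to the other members at their upper bound, and cost $0$ to the rest. A vertex is determined by its tight bounds, so $x^*$ is the unique optimum. Apply Theorem 2 with $C=1$. □

For the diameter itself, Borgwardt, De Loera and Finhold [11] have proved the much stronger bound $m+n-1$.
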